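# A polynomial algorithm for equilibrium flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many network equilibrium models, such as trade under ad valorem tariffs or transportation with imperfectly transferable utility, the flow on an arc responds to the two potentials at its ends and not only to their difference. In general there is then no convex cost to minimize. We consider single-commodity networks with finite bounds on flows and potentials. The margin earned on each arc is assumed continuous, nondecreasing in the potential at the head, and nonincreasing in the flow and in the potential at the tail. We show that the equilibrium conditions can be met within $\varepsilon$ in time polynomial in the size of the data and in $\log(1/\varepsilon)$, using only sign tests on the margins. If the margins are explicitly given rational piecewise linear functions, an exact equilibrium is found in polynomial time. Both results rest on a deterministic algorithm which, given an evaluation oracle for an order-preserving $\ell_1$-nonexpansive map $F:[0,1]^N\to[0,1]^N$, finds $p$ with $\|F(p)-p\|_1\le\varepsilon$ in time polynomial in $N$ and $\log(1/\varepsilon)$.

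**Keywords:** Network flows, spatial price equilibrium, gross substitutes, fixed points, complexity of algorithms

## 1. Introduction

A flow has minimum convex separable cost exactly when there are node potentials such that, on every arc, the flow and the potential difference lie on a monotone curve, the kilter diagram. Minoux (1984) obtained a polynomial algorithm for quadratic costs by approximating these diagrams on successively finer grids. Later work covered general convex costs (Minoux, 1986; Hochbaum and Shanthikumar, 1990), strongly polynomial bounds for quadratic costs (Végh, 2016; Cui, Li and Miao, 2026) and almost linear running time (Chen et al., 2022).

All these results need a cost function, and many network equilibria have none. Under an ad valorem tariff $\tau$, a shipper compares the price $\pi_j$ at destination with $(1+\tau)\pi_i$. When the rates vary from arc to arc, the classical reduction of spatial price equilibrium to a convex program (Samuelson, 1952) breaks down (Rutherford, 1995). The same difficulty arises with imperfectly transferable utility (Galichon, Samuelson and Vernet, 2022) and in nonlinear thermal networks (Birkhoff and Kellogg, 1966). These models still have two properties: flow is conserved, and raising the potential of a node attracts flow towards it.

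Several approaches are available for such problems:

- nonlinear Jacobi and Gauss–Seidel iterations (Rheinboldt, 1970) and variational inequality methods (Nagurney, Nicholson and Bishop, 1996), which come without polynomial bounds;
- algorithms for assigning individually listed items under piecewise linear utilities (Dütting, Henzinger and Weber, 2015; Balkanski, En and Faenza, 2024), which are only pseudo-polynomial if large supplies are split into units;
- the ellipsoid method for exchange economies with gross substitutes (Codenotti, Pemmaraju and Varadarajan, 2005), which relies on demand being homogeneous in prices;
- algorithms for fixed points of $\ell_1$-contractions, which take polynomial time in fixed dimension (Fearnley et al., 2020), or make polynomially many evaluations without a polynomial time bound (Haslebacher et al., 2025).

We know of no earlier polynomial algorithm even for ad valorem tariffs with linear supply, demand and marginal transportation cost functions.

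This paper shows that the two properties above suffice for polynomial solvability. For a single commodity, with finite bounds on flows and potentials and with continuous monotone margins, the equilibrium conditions can be met within $\varepsilon$ in time polynomial in the size of the data and in $\log(1/\varepsilon)$ (Theorem 2). For explicitly given rational piecewise linear margins they can be met exactly (Theorem 3). The underlying result does not refer to a graph. It computes an approximate fixed point of any order-preserving $\ell_1$-nonexpansive map of the cube into itself (Theorem 1).

As in Minoux's method, we solve a sequence of coarse problems, but we use no proximity between their solutions. The range of each potential is cut into at most $4N$ intervals of very unequal lengths, where $N$ is the number of nodes. One upward sweep through this grid finds a cell whose corners, suitably weighted, are in equilibrium on average (Section 3). The cell may be far from the equilibrium being sought. However, unless its weighted centre is already an acceptable answer, one of its long sides contains the corresponding coordinate of that equilibrium. We do not know which side. We therefore split all of them, and periodically merge intervals to keep the grid small (Section 4). A linear program then gives the exact solution (Section 5).

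Some ingredients have clear precedents. Cells that are balanced on average come from simplicial fixed point methods (Scarf, 1967). Monotone motion driven by nonnegative inverse matrices is used by Chandrasekaran (1970). Convex combinations kept short by Carathéodory's theorem are used by Cunningham (1985). Making progress when only one unknown member of a short list is right is the principle of the reweighting algorithm of Clarkson (1995).

Section 6 derives two by-products. They are polynomial algorithms for integer stable allocations under substitutable, size-monotone choice functions, and for the switching problem ARRIVAL.

## 2. Equilibrium flows and kilter surfaces

Let $G=[X,U]$ be a directed graph without loops, with $N$ nodes and $M\ge1$ arcs. Let $A$ be its node–arc incidence matrix, so that $(A\varphi)_i$ is the net inflow at node $i$.

Each node $i$ has a demand $d_i$ and bounds $\alpha_i\le\beta_i$ on its potential $\pi_i$. Each arc $u=(i,j)$ has bounds $b_u\le c_u$ on its flow $\varphi_u$. These numbers are rational, and finite unless stated otherwise. Each arc also has a *margin* $m_u(\varphi_u,\pi_i,\pi_j)$, defined on $[b_u,c_u]\times[\alpha_i,\beta_i]\times[\alpha_j,\beta_j]$. We assume throughout:

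**(H)** $m_u$ is continuous, nonincreasing in $\varphi_u$ and in $\pi_i$, and nondecreasing in $\pi_j$.

The *kilter surface* $\mathscr C_u$ is the set of triples $(\varphi_u,\pi_i,\pi_j)$ in this box such that

$$m_u>0\ \Rightarrow\ \varphi_u=c_u,\qquad m_u<0\ \Rightarrow\ \varphi_u=b_u .$$

Write $z=A\varphi-d$ for the vector of *excesses*. The *node diagram* $\mathscr D_i$ is the set of pairs $(\pi_i,z_i)$ with $\alpha_i\le\pi_i\le\beta_i$ such that

$$z_i>0\ \Rightarrow\ \pi_i=\alpha_i,\qquad z_i<0\ \Rightarrow\ \pi_i=\beta_i .$$

Thus demand is met exactly at every node whose potential is not at a bound. A node with $\alpha_i=\beta_i$ represents the outside world, and elastic supplies and demands are arcs incident to it. The equilibrium flow problem is:

**(E)** *Find $\varphi$ and $\pi$ such that $(\varphi_u,\pi_i,\pi_j)\in\mathscr C_u$ for every arc $u=(i,j)$ and $(\pi_i,z_i)\in\mathscr D_i$ for every node $i$.*

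A pair $(\varphi,\pi)$ is an *$\varepsilon$-equilibrium* if each of these triples and pairs is within $\varepsilon$, in every coordinate, of a point of $\mathscr C_u$ or $\mathscr D_i$ respectively. This measures the violation of the conditions, not the distance to a solution of (E). A *sign test* decides whether $m_u>0$ at a given rational point.

The main special cases are:

- $m_u=\pi_j-\pi_i-w_u(\varphi_u-\bar\varphi_u)$ with $w_u\ge0$: quadratic cost flows;
- $m_u=\pi_j-(1+\tau_u)(\pi_i+t_u+w_u\varphi_u)$ with $\tau_u>-1$ and $w_u\ge0$: ad valorem tariffs;
- $m_u=g_u(\pi_j)-\pi_i$ with $g_u$ increasing: imperfectly transferable utility;
- $m_u=g_u(\pi_i,\pi_j)-\varphi_u$: nonlinear conductance networks.

The solutions of (E) need not form a convex set, even for linear margins. Take two nodes with zero demands and potentials in $[-2,2]$. Join them by arcs $(1,2)$ and $(2,1)$ with flows in $[0,1]$ and margins $\pi_2-\pi_1$ and $2\pi_1-\pi_2$. Giving all four variables the value $0$, or all the value $1$, yields a solution. The value $1/2$ does not.

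We now restate (E) as a fixed point problem. From here on $\|\cdot\|$ is the $\ell_1$ norm, $e_i$ is the $i$th unit vector, $\mathbf 1$ is the all-ones vector, and $r=r^+-r^-$ is the decomposition of a vector into its positive and negative parts. A map $F:[0,1]^N\to[0,1]^N$ is *admissible* if, for all $p$ and $q$,

$$p\le q\ \Rightarrow\ F(p)\le F(q),\qquad\text{and}\qquad \|F(p)-F(q)\|\le\|p-q\| .$$

The following link between conservation, order and the $\ell_1$ norm is classical (cf. Crandall and Tartar, 1980).

**Property 1.** *Let $z:[0,1]^N\to\mathbb R^N$ and $\Lambda>0$. Suppose that, whenever a single coordinate $p_i$ is raised by $t>0$,*

- *$z_j$ does not increase for $j\ne i$;*
- *$\sum_j z_j$ does not decrease;*
- *$z_i$ increases by at most $\Lambda t$.*

*Let $F(p)$ be obtained by truncating each coordinate of $p-z(p)/\Lambda$ to $[0,1]$. Then $F$ is admissible. Moreover, $p'=F(p)$ and $z'=z(p)+\Lambda(p'-p)$ satisfy*

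$$z'_i>0\ \Rightarrow\ p'_i=0,\qquad z'_i<0\ \Rightarrow\ p'_i=1. \tag{1}$$

**Proof.** Raising $p_i$ by $t$ adds to $p-z(p)/\Lambda$ a nonnegative vector whose sum is at most $t$. Changing the coordinates one at a time shows that this map preserves order and is nonexpansive. Truncation keeps both properties. Finally, $z'_i/\Lambda$ is the amount added to coordinate $i$ by the truncation, which gives (1). □

In (E) the flow need not be a single-valued function of the potentials, so we regularize it. For $p\in[0,1]^N$ put $\pi_i(p)=\alpha_i+(\beta_i-\alpha_i)p_i$. Let $R$ be the least positive integer bounding all the differences $c_u-b_u$ and $\beta_i-\alpha_i$.

**Property 2.** *Let $0<\varepsilon\le1$ and $L=\lceil R/\varepsilon\rceil$. There is a map $p\mapsto\varphi(p)$ on $[0,1]^N$ such that:*

(i) *for rational $p$, $\varphi(p)$ is computable in polynomial time with $O(M\log 2L)$ sign tests;*

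(ii) *$z(p)=A\varphi(p)-d$ satisfies the hypotheses of Property 1 with $\Lambda=MRL$;*

(iii) *for every arc $u=(i,j)$, the triple $(\varphi_u(p),\pi_i(p),\pi_j(p))$ is within $\varepsilon$, in every coordinate, of a point of $\mathscr C_u$.*

**Proof.** Fix $u=(i,j)$. Call the numbers $b_u+l(c_u-b_u)/L$, for $l=0,\dots,L$, the *levels*. When $p_i$ and $p_j$ are multiples of $1/L$, let $\varphi_u(p)$ be the highest level at which the margin is positive, or $b_u$ if there is none. Extend this function of $(p_i,p_j)$ by bilinear interpolation on each square of side $1/L$.

(i) The values at the four corners of a square are found by binary search.

(ii) By (H), $\varphi_u(p)$ is nonincreasing in $p_i$ and nondecreasing in $p_j$. Its slopes are at most $RL$ in absolute value. Raising the potential of a node therefore only transfers excess from its neighbours to that node, at a total rate of at most $MRL$.

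(iii) Let $Q$ be a square containing $(p_i,p_j)$. Put $f=\varphi_u(p)$ and $I=[f,\min\{f+(c_u-b_u)/L,\,c_u\}]$. If the margin vanishes somewhere over $I\times Q$, that point has the required property. Otherwise the margin has constant sign there.

Suppose the sign is positive. If $f<c_u$, then $I$ contains a level above $f$, so the four corner values all exceed $f$. This is impossible, since $f$ is a convex combination of them. Hence $f=c_u$.

Suppose the sign is negative. If $f>b_u$, the four corner values are all below $f$, which is again impossible. Hence $f=b_u$.

In both cases the triple itself belongs to $\mathscr C_u$. □

## 3. Coarse grids and properties of the sweeping algorithm

Let $F$ be admissible, let $0<\rho\le\delta<1$, and put $T=(1-\delta)F$. We only require that $F$ can be evaluated at rational points to any requested precision.

A *coarse grid* is obtained by cutting each of the $N$ copies of $[0,1]$ into at most $4N$ intervals with rational endpoints. A *cell* is a product of $N$ of these closed intervals, one for each coordinate, called its *sides*. A probability distribution $\nu$ on the corners of a cell is *$\rho$-balanced* if

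$$\Big\|\sum_q\nu(q)\,\big(T(q)-q\big)\Big\|\le\rho. \tag{2}$$

This section shows how to find such a distribution on any coarse grid, whatever the lengths of its intervals.

Let $k\ge2$ be the least integer such that $W=2^k$ satisfies

$$W\ge 200N^6k/\rho. \tag{3}$$

Then $k=O(\log(2N/\rho))$. For each grid point $q$ that we meet, we compute once a vector $\tilde T(q)\in[0,1]^N$ whose coordinates are multiples of $1/W$ and are within $1/W$ of those of $T(q)$.

The algorithm moves nonnegative weights $\mu(q)$ upwards through the grid. Their *residual* is

$$r=\sum_q\mu(q)\big(\tilde T(q)-q\big).$$

**Algorithm 1.**

(a) Put weight $W$ on the point $0$.

(b) For each $i$, let $a_i$ be the least $i$th coordinate of a point of positive weight, and let $[a_i,a_i+h_i]$ be the grid interval starting at $a_i$. Let $\omega_i$ be the total weight of the points with $q_i=a_i$, and let $q^i$ be a heaviest such point. Set

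$$D^i=\Big(\tilde T(q^i+h_ie_i)-\tilde T(q^i)-\tfrac2W\mathbf 1\Big)^+ .$$

(c) Solve the linear system $\sum_i y_i(h_ie_i-D^i)=r^+$. Let $t$ be the largest number in $(0,1]$ such that $ty_i\le\mu(q^i)/N$ for all $i$. Simultaneously for all $i$, transfer the weight $ty_i$ from $q^i$ to $q^i+h_ie_i$.

(d) By Carathéodory's theorem, redistribute the weight over at most $2N+1$ of the points that carry it, preserving the total weight, the residual, and the weight on each hyperplane $q_i=a_i$. Then round every weight down to an integer.

(e) If $t=1$, return the cell $\prod_i[a_i,a_i+h_i]$ and the weights divided by their sum. Otherwise go to (b).

**Property 3.** *Algorithm 1 is well defined. After at most $13N^4k$ passes through* (b)–(e) *it returns a $\rho$-balanced distribution on the corners of a cell. It uses $O(N^5k)$ evaluations of $F$, and time polynomial in $N$, $k$ and the encoding lengths of $\delta$ and of the grid.*

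**Proof.** Step (b) is defined if the total weight is positive and all $a_i<1$. We analyse the passes as long as these two conditions hold, and then show that they cannot fail.

*The transfers are feasible.* Since $T$ preserves order,

$$0\le D^i\le T(q^i+h_ie_i)-T(q^i).$$

Hence $\|D^i\|\le(1-\delta)h_i$. The matrix of the system in (c) is therefore $(I-V)\,\mathrm{diag}(h)$, where $V\ge0$ has column sums at most $1-\delta$. As $(I-V)^{-1}=\sum_{l\ge0}V^l\ge0$, the solution $y$ exists and is nonnegative. Each of the $N$ transfers takes at most a fraction $1/N$ of the weight of its source, so the weights stay nonnegative.

*The weights stay on one cell.* Suppose that in (b) every weighted point has $q_i\in\{a_i,a_i+h_i\}$ for all $i$. Steps (c) and (d) preserve this. At the next pass, either $a_i$ is unchanged, or all weighted points have $q_i=a_i+h_i$ and this value becomes the new $a_i$. So the supposition holds at every pass, and $a_i$ never decreases.

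*Number of passes.* The $i$th transfer lowers $\omega_i$ by $ty_i$ and does not affect $\omega_j$ for $j\ne i$. Step (d) increases none of these quantities. In a pass with $t<1$, some index $i$ satisfies

$$ty_i=\frac{\mu(q^i)}N\ge\frac{\omega_i}{N(2N+1)}\ge\frac{\omega_i}{3N^2}.$$

Charge the pass to the pair $(i,a_i)$. As long as $a_i$ keeps its value, $\omega_i$ is an integer between $1$ and $W$ at each execution of (b). Each charge multiplies it by at most $1-1/(3N^2)$. A pair is thus charged at most $1+3N^2\ln W\le3N^2k$ times. There are at most $4N^2$ pairs, so there are at most $12N^4k+1\le13N^4k$ passes.

*Errors.* In every coordinate, $D^i$ differs from $\tilde T(q^i+h_ie_i)-\tilde T(q^i)$ by at most $2/W$. The total weight transferred in a pass is at most $W$. Hence (c) replaces $r$ by $r-tr^+$, up to an error of norm at most $2N$.

Rounding in (d) removes a weight of at most $3N$ and changes $r$ by at most $3N^2$ in norm. A pass thus has the effect

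$$r\ \leftarrow\ r-tr^++\xi,\qquad\|\xi\|\le5N^2. \tag{4}$$

Initially $r\ge0$, and $r-tr^+$ has the same negative part as $r$. So $\|r^-\|\le5N^2s$ after $s$ passes. By (3), after every pass,

$$\|r^-\|\le65N^6k\le\tfrac13\rho W,\qquad \sum_q\mu(q)\ge W-39N^5k\ge\tfrac45W. \tag{5}$$

*Step (b) remains defined.* The total weight is positive by (5). If $a_i=1$, every weighted point has $\tilde T_i(q)-q_i\le-\delta+1/W\le-\rho/2$. This gives $r_i\le-\frac25\rho W$, contrary to (5).

*The output.* In the last pass $t=1$, so (4) turns $r$ into $-r^-+\xi$. This vector has norm at most $5N^2\cdot13N^4k\le\rho W/3$. Dividing by the total weight and replacing $\tilde T$ by $T$, we bound the left side of (2) by $\frac5{12}\rho+N/W\le\rho$.

*Complexity.* Each pass needs at most $N$ new evaluations, and Gaussian elimination on matrices of order $O(N)$. Its data are grid coordinates, integers not exceeding $W$, and multiples of $1/W$ in $[0,1]$. The encoding lengths therefore do not grow from pass to pass. □

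## 4. Approximate solution by successive splitting and merging

The map $T$ is a contraction, so it has a unique fixed point $p^*$, and $p^*\in[0,1)^N$. A balanced distribution gives the following information about $p^*$.

**Lemma 1.** *Let $\nu$ be a $\rho$-balanced distribution on the corners of a cell $\prod_iI_i$, and let $\bar p=\sum_q\nu(q)q$. Suppose that every side $I_i$ which contains $p_i^*$ in its interior has length at most $\eta$. Then*

$$\|\bar p-p^*\|\le(\rho+N\eta)/\delta .$$

**Proof.** Put $s_i=1$ if $I_i\subset[p_i^*,1]$, $s_i=-1$ if $I_i\subset[0,p_i^*]$, and $s_i=0$ otherwise. The vector $s$ depends only on the cell. For every corner $q$,

$$s\cdot(q-p^*)\ge\|q-p^*\|-N\eta,$$

$$s\cdot(T(q)-p^*)\le\|T(q)-T(p^*)\|\le(1-\delta)\|q-p^*\|.$$

Subtracting gives $s\cdot(q-T(q))\ge\delta\|q-p^*\|-N\eta$. Now average with respect to $\nu$. The left side becomes at most $\rho$ by (2), and the average of $\|q-p^*\|$ is at least $\|\bar p-p^*\|$. □

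Given a rational $\varepsilon$ with $0<\varepsilon\le1$, we choose

$$\delta=\frac{\varepsilon}{4N},\qquad H=\Big\lceil\log_2\frac{16N}{\varepsilon\delta}\Big\rceil,\qquad\eta=2^{-H},\qquad\rho=N\eta .$$

Then $\rho\le\delta$. Under the hypothesis of Lemma 1 we get $\|\bar p-p^*\|\le\varepsilon/8$. Since $F(p^*)-p^*=\delta F(p^*)$, it follows that

$$\|F(\bar p)-\bar p\|\le2\|\bar p-p^*\|+\delta N\le\varepsilon/2. \tag{6}$$

For each coordinate we maintain a partition of $[0,1)$ into half-open intervals, called *blocks*. There are two kinds.

- An *elementary block of order $l$*, where $0\le l\le H$, is an interval $[j2^{-l},(j+1)2^{-l})$ with $j$ an integer. If $l<H$, *splitting* it replaces it by its two halves, which are elementary of order $l+1$. Blocks of order $H$ are never split.
- A *composite block* is formed by *merging* two adjacent blocks of either kind. It remembers these two constituents and their own composition. *Splitting* it restores them.

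**Algorithm 2.**

(a) For each coordinate, start with the single elementary block $[0,1)$.

(b) Perform the following iteration $2N$ times.

1. Apply Algorithm 1 to the grid defined by the current blocks. Let $\bar p$ be the mean of the distribution returned.
2. Compute $\|F(\bar p)-\bar p\|$ within $\varepsilon/4$. If the result is at most $3\varepsilon/4$, return $\bar p$.
3. For each $i$, split the block forming the $i$th side of the cell returned, unless it is elementary of order $H$.

(c) For each coordinate, merge the first block with the second, the third with the fourth, and so on. If the number of blocks is odd, leave the last one alone. Go to (b).

**Theorem 1.** *Let $F:[0,1]^N\to[0,1]^N$ be order-preserving and $\ell_1$-nonexpansive. Algorithm 2 returns a point $p$ with $\|F(p)-p\|\le\varepsilon$. It uses $O(N^6\log^2(2N/\varepsilon))$ evaluations of $F$, each with $O(\log(2N/\varepsilon))$ bits of precision per coordinate. Apart from the evaluations, its running time is polynomial in $N$ and $\log(1/\varepsilon)$.*

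**Proof.** We may take $\varepsilon$ to be a power of $2$. Any point returned has the stated property.

Call one execution of (b) and (c) a *round*. Suppose a coordinate has at most $2N$ blocks when a round starts. Each iteration adds at most one block, so it has at most $4N$ during the round and at most $2N$ after (c). All the grids used are therefore coarse.

To bound the number of rounds, fix a coordinate $i$. Start from the block of the current partition that contains $p_i^*$. Pass repeatedly to the constituent containing $p_i^*$, until an elementary block is reached. Let $n_i$ be the number of composite blocks met, and let $l_i$ be the order of the elementary block reached. Put

$$\sigma_i=n_i+H-l_i\ge0,\qquad\sigma=\sum_i\sigma_i .$$

Initially $\sigma=NH$. Splitting the block that contains $p_i^*$ lowers $\sigma_i$ by one. Splitting any other block leaves $\sigma_i$ unchanged. Step (c) raises each $\sigma_i$ by at most one.

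Consider an iteration that does not stop. Then (6) fails, and so does the hypothesis of Lemma 1. Hence some side $I_i$ of the cell has length greater than $\eta$ and contains $p_i^*$ in its interior. Its block is not elementary of order $H$, so it is split, and $\sigma$ drops by at least one.

A complete round therefore lowers $\sigma$ by at least $2N-N=N$. At most $H$ rounds can be completed, and Algorithm 1 is called at most $2N(H+1)$ times. All grid coordinates are multiples of $2^{-H}$, and both $H$ and $k$ are $O(\log(2N/\varepsilon))$. Property 3 now gives the stated bounds. □

Together with Property 1, Theorem 1 applies to any market on a box of prices whose excess supply is Lipschitz, has the weak gross substitutes property, and has a nondecreasing total. The Lipschitz constant enters the running time only through its logarithm. For networks no such constant is needed.

**Theorem 2.** *Under* (H), *and with finite bounds on flows and potentials, an $\varepsilon$-equilibrium of* (E) *can be computed in time polynomial in $\log(1/\varepsilon)$ and in the encoding length of $G,b,c,d,\alpha,\beta$, each sign test being counted as one step.*

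**Proof.** Take $\varphi(p)$, $z(p)$ and $\Lambda$ from Property 2, and $F$ from Property 1. By Theorem 1, find $p$ with $\|F(p)-p\|\le\varepsilon/\Lambda$. Return $\varphi(p)$ and $\pi(p)$.

The arc conditions hold by Property 2(iii). By (1), the pair $(\pi_i(p'),z'_i)$ belongs to $\mathscr D_i$. It differs from $(\pi_i(p),z_i(p))$ by at most $R\varepsilon/\Lambda\le\varepsilon$ in the first coordinate and by at most $\varepsilon$ in the second. □

## 5. A polynomial algorithm for the piecewise linear equilibrium flow problem

We call the margins *explicitly piecewise linear* if the input lists, for each arc, rational polyhedra covering the domain of $m_u$, together with a rational affine expression for $m_u$ on each of them. To pass from an approximate solution to an exact one we use a standard fact.

**Lemma 2.** *Let $Bx\le g$ be a system in $n$ variables with integer data, the entries of $B$ being at most $\Delta\ge1$ in absolute value. If some $x$ violates no inequality by more than $\gamma$, where $0\le\gamma<1/((n+1)!\,\Delta^n)$, then the system has a solution.*

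**Proof.** Otherwise, by Farkas' lemma, some extreme ray $y$ of the cone $\{y\ge0:\ yB=0\}$ has $yg<0$. It has at most $n+1$ nonzero entries. By Cramer's rule these may be taken to be integers not exceeding $n!\,\Delta^n$. Then

$$0=yBx\le yg+\gamma\|y\|\le-1+\gamma\,(n+1)!\,\Delta^n<0,$$

a contradiction. □

**Theorem 3.** *Suppose that the margins satisfy* (H) *and are explicitly piecewise linear, and that all bounds are finite. Then* (E) *has a rational solution, and one can be computed in time polynomial in the binary length of the input.*

**Proof.** For each listed polyhedron of arc $u$, intersect it with the domain of $m_u$ and with one of the three sets

$$\{m_u=0\},\qquad\{\varphi_u=c_u,\ m_u\ge0\},\qquad\{\varphi_u=b_u,\ m_u\le0\}.$$

The surface $\mathscr C_u$ is the union of the polyhedra so obtained, which we call its *pieces*. Similarly, $\mathscr D_i$ is the union of three pieces: a segment and two half-lines.

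Write all the pieces, and the equations $z=A\varphi-d$, as inequalities with integer data in the $n=M+2N$ variables $(\varphi,\pi,z)$. Let $\Delta$ bound the absolute values of these data. Its logarithm is polynomial in the input length. Apply Theorem 2 with

$$\varepsilon=\frac1{4\,(n+1)!\,\Delta^{n+1}} .$$

For each arc and each node, select a piece that comes within $\varepsilon$ of the corresponding triple or pair. Such a piece exists, and each candidate can be tested by a linear program in at most three variables.

Form the system consisting of the selected pieces and of $z=A\varphi-d$. An inequality of a piece involves at most three variables, so the $\varepsilon$-equilibrium violates it by at most $3\Delta\varepsilon$. By Lemma 2 the system has a solution, which linear programming finds in polynomial time. Every solution of the system solves (E). □

If the margins do not depend on the flows and $b,c,d$ are integral, the flow can be taken integral. Indeed, once $\pi$ is fixed, (E) only imposes integer bounds on $\varphi$ and $A\varphi$, and $A$ is totally unimodular.

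For affine margins, which include quadratic costs and ad valorem tariffs, the potentials need not be bounded.

**Corollary 1.** *Let $m_u=\lambda_u\pi_j-\lambda'_u\pi_i-w_u\varphi_u-t_u$ with rational coefficients, $\lambda_u,\lambda'_u>0$ and $w_u\ge0$. Let the flow bounds be finite, but allow $\alpha_i=-\infty$ and $\beta_i=+\infty$. Then in polynomial time one can find a solution of* (E) *or establish that there is none.*

**Proof.** The solution set is a union of polyhedra, as in the preceding proof. If it is nonempty, Cramer's rule gives a solution $(\varphi^*,\pi^*)$ with $|\pi_i^*|<K$ for all $i$, where $K=n!\,\Delta^n+1$. Replace the infinite bounds by $\pm K$, and let $(\varphi,\pi)$ be the solution given by Theorem 3. We show that it solves the original problem whenever $(\varphi^*,\pi^*)$ exists. It then suffices to test it.

Let $S=\{i:\pi_i>\pi_i^*\}$, and let $u=(i,j)$ be an arc entering $S$. If $\varphi_u<\varphi_u^*$, then $\varphi_u<c_u$ and $\varphi_u^*>b_u$, so

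$$0\ge m_u(\varphi_u,\pi_i,\pi_j)>m_u(\varphi_u^*,\pi_i^*,\pi_j^*)\ge0 .$$

This is impossible, so $\varphi_u\ge\varphi_u^*$. In the same way, $\varphi_u\le\varphi_u^*$ on the arcs leaving $S$. Hence $\sum_{i\in S}z_i\ge\sum_{i\in S}z_i^*$.

For $i\in S$, the potential $\pi_i$ is above its lower bound and $\pi_i^*$ is below its upper bound, so $z_i\le0\le z_i^*$. Therefore $z_i=0$ on $S$, and in particular wherever $\pi_i=K$. Symmetrically, $z_i=0$ wherever $\pi_i=-K$. The original node conditions are thus satisfied. □

## 6. Further applications and conclusions

Theorem 1 has an exact counterpart on the integer lattice.

**Theorem 4.** *Let $f:\{0,\dots,L\}^N\to\{0,\dots,L\}^N$ be order-preserving and $\ell_1$-nonexpansive, and be given by an evaluation oracle. A fixed point of $f$ can be found in time polynomial in $N$ and $\log L$.*

**Proof.** For $x\in[0,L]^N$ put

$$\hat f(x)=\int_0^1f(\lfloor x+\theta\mathbf 1\rfloor)\,d\theta .$$

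This extension of $f$ is computed with $N+1$ evaluations, and it preserves order. It is nonexpansive because $\int_0^1\|\lfloor x+\theta\mathbf 1\rfloor-\lfloor y+\theta\mathbf 1\rfloor\|\,d\theta=\|x-y\|$. After rescaling, Theorem 1 gives $x$ with $\|\hat f(x)-x\|<1/(N+1)!$.

Choose $a\in\{0,\dots,L-1\}^N$ and number the coordinates so that $x-a$ lies in the simplex $\Sigma=\{t:1\ge t_1\ge\dots\ge t_N\ge0\}$. For $t\in\Sigma$ we have $\hat f(a+t)=f(a)+Vt$, where the $j$th column of $V$ is

$$f(a+e_1+\dots+e_j)-f(a+e_1+\dots+e_{j-1}).$$

Each column is zero or a unit vector. By Lemma 2 with $\Delta=1$, the system $t\in\Sigma$, $f(a)+Vt=a+t$ has a solution $t$. We compute one by linear programming.

Let $J$ be the set of indices with $0<t_i<1$. Since $Vt-t$ is integral, each $i\in J$ satisfies $Ve_j=e_i$ for some $j\in J$. Thus $V$ permutes the unit vectors indexed by $J$. Integrality of $Vt-t$ then forces $t_i=t_j$ whenever $j\in J$ and $Ve_j=e_i$. It follows that $V(t-\lfloor t\rfloor)=t-\lfloor t\rfloor$. So $\lfloor t\rfloor$, which lies in $\Sigma$, solves the same system, and $a+\lfloor t\rfloor$ is a fixed point of $f$. □

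Our first application is the integer form of the two-sided market of Alkan and Gale (2003). There are $N$ contracts with integer capacities $c_i$. Each side $l=1,2$ has a choice function $C_l$, which maps each integer vector $0\le x\le c$ to an integer vector $0\le C_l(x)\le x$. We assume that, for $x'\le x$,

- $C_l(x')\ge\min\{C_l(x),x'\}$ coordinatewise (*substitutability*);
- $\|C_l(x')\|\le\|C_l(x)\|$ (*size monotonicity*).

An allocation $v$ is *stable* if $C_1(v)=C_2(v)=v$ and, for each $i$ with $v_i<c_i$, at least one side has $C_l(v+e_i)=v$. Deferred acceptance finds such an allocation in pseudo-polynomial time.

**Corollary 2.** *For substitutable, size-monotone choice functions given by oracles, a stable integer allocation can be found in time polynomial in $N$ and $\log\max_ic_i$.*

**Proof.** We use the fixed point formulation of Fleiner (2003). The rejection map $\bar C_l(x)=x-C_l(x)$ preserves order by substitutability. Size monotonicity then makes it nonexpansive on comparable pairs, and hence on all pairs. Theorem 4 therefore applies to

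$$f(x)=c-\bar C_2\big(c-\bar C_1(\min\{x,c\})\big).$$

Let $x$ be a fixed point and let $y=c-\bar C_1(x)$. Then $C_1(x)=C_2(y)=x+y-c$. Call this vector $v$.

The two assumptions give $C_1(x')=v$ for $v\le x'\le x$, and $C_2(y')=v$ for $v\le y'\le y$. Moreover $(x-v)+(y-v)=c-v$. So $v_i<c_i$ implies $v+e_i\le x$ or $v+e_i\le y$, and $v$ is stable. □

Our second application is ARRIVAL (Dohrau et al., 2017). A train starts from a given origin in a directed graph. Each vertex has two outgoing arcs, which the train uses alternately on its successive visits. The question is whether it ever reaches a given destination. Gärtner, Haslebacher and Hoang (2021) solved the problem in time $2^{O(\sqrt N\log N)}$, the best general bound known to us. The formulation below as a monotone $\ell_1$-nonexpansive fixed point problem is due to Haslebacher (2025).

**Corollary 3.** *ARRIVAL can be decided in polynomial time.*

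**Proof.** Call *terminal* the destination and every vertex with no path to it, and stop the train at the first terminal. We may assume that the origin is not terminal. Let $N$ be the number of nonterminal vertices.

The train does stop, since the successors of a vertex visited infinitely often would also be visited infinitely often. If a successor of $i$ is visited $s$ times, then $i$ is visited at most $2s+1$ times. So every vertex is visited fewer than $L=2^{N+1}$ times.

Given $x\in\{0,\dots,L\}^N$, let each nonterminal vertex $i$ send $\lceil x_i/2\rceil$ units along its first arc and $\lfloor x_i/2\rfloor$ along its second. Let $f_i(x)$ be the inflow at $i$, increased by one at the origin, and truncated at $L$. When $x$ is replaced by $x'$, the inflows at all vertices, terminals included, change by at most $\|x-x'\|$ in total. Hence $f$ satisfies the hypotheses of Theorem 4, and we can compute a fixed point $x$.

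The vector $x'$ of true numbers of visits is also a fixed point. The nonterminal inflows under $x$ and $x'$ therefore already differ by at least $\|f(x)-f(x')\|=\|x-x'\|$. So the terminal inflows coincide, and those of $x$ show where the train stops. □

To conclude, the polynomial solvability of bounded single-commodity flow problems does not depend on a cost function. Conservation of flow and the monotonicity assumption (H) are enough. The exponents obtained here are large, and we have made no computational experiments. Three questions are left open:

- whether the affine case of Corollary 1 has a strongly polynomial algorithm, as quadratic cost flows do;
- whether the bounds on the flows can be dropped in that corollary;
- whether Theorem 1 holds without order preservation, which was used only in Algorithm 1.

## References

Alkan, A. and Gale, D. (2003), "Stable schedule matching under revealed preference", *Journal of Economic Theory* 112, 289–306.

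Balkanski, E., En, C. and Faenza, Y. (2024), "An algorithm for the assignment game beyond additive valuations", arXiv:2406.13620.

Birkhoff, G. and Kellogg, R.B. (1966), "Solution of equilibrium equations in thermal networks", *Proceedings of the Symposium on Generalized Networks*, Polytechnic Press, Brooklyn.

Chandrasekaran, R. (1970), "A special case of the complementary pivot problem", *Opsearch* 7, 263–268.

Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M. and Sachdeva, S. (2022), "Maximum flow and minimum-cost flow in almost-linear time", arXiv:2203.00671.

Clarkson, K.L. (1995), "Las Vegas algorithms for linear and integer programming when the dimension is small", *Journal of the ACM* 42, 488–499.

Codenotti, B., Pemmaraju, S. and Varadarajan, K. (2005), "On the polynomial time computation of equilibria for certain exchange economies", *Proceedings of SODA 2005*.

Crandall, M.G. and Tartar, L. (1980), "Some relations between nonexpansive and order preserving mappings", *Proceedings of the American Mathematical Society* 78, 385–390.

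Cui, B., Li, H. and Miao, X. (2026), "Extending Tardos's theorem to separable convex quadratic programming", arXiv:2610.07465.

Cunningham, W.H. (1985), "On submodular function minimization", *Combinatorica* 5, 185–192.

Dohrau, J., Gärtner, B., Kohler, M., Matoušek, J. and Welzl, E. (2017), "ARRIVAL: A zero-player graph game in NP ∩ coNP", in: *A Journey Through Discrete Mathematics*, Springer, 367–374.

Dütting, P., Henzinger, M. and Weber, I. (2015), "An expressive mechanism for auctions on the web", *ACM Transactions on Economics and Computation* 4 (1).

Fearnley, J., Gordon, S., Mehta, R. and Savani, R. (2020), "Unique end of potential line", *Journal of Computer and System Sciences* 114, 1–35.

Fleiner, T. (2003), "A fixed-point approach to stable matchings and some applications", *Mathematics of Operations Research* 28, 103–126.

Galichon, A., Samuelson, L. and Vernet, L. (2022), "The existence of equilibrium flows", preprint.

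Gärtner, B., Haslebacher, S. and Hoang, H.P. (2021), "A subexponential algorithm for ARRIVAL", *Proceedings of ICALP 2021*.

Haslebacher, S. (2025), "ARRIVAL: Recursive framework & $\ell_1$-contraction", *Proceedings of ICALP 2025*.

Haslebacher, S., Lill, J., Schnider, P. and Weber, S. (2025), "Query-efficient fixpoints of $\ell_p$-contractions", *Proceedings of FOCS 2025*.

Hochbaum, D.S. and Shanthikumar, J.G. (1990), "Convex separable optimization is not much harder than linear optimization", *Journal of the ACM* 37, 843–862.

Minoux, M. (1984), "A polynomial algorithm for minimum quadratic cost flow problems", *European Journal of Operational Research* 18, 377–387.

Minoux, M. (1986), "Solving integer minimum cost flows with separable convex cost objective polynomially", *Mathematical Programming Study* 26, 237–239.

Nagurney, A., Nicholson, C.F. and Bishop, P.M. (1996), "Massively parallel computation of large-scale spatial price equilibrium models with discriminatory ad valorem tariffs", *Annals of Operations Research* 68, 281–300.

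Rheinboldt, W.C. (1970), "On M-functions and their application to nonlinear Gauss–Seidel iterations and to network flows", *Journal of Mathematical Analysis and Applications* 32, 274–307.

Rutherford, T.F. (1995), "Extension of GAMS for complementarity problems arising in applied economic analysis", *Journal of Economic Dynamics and Control* 19, 1299–1324.

Samuelson, P.A. (1952), "Spatial price equilibrium and linear programming", *American Economic Review* 42, 283–303.

Scarf, H. (1967), "The approximation of fixed points of a continuous mapping", *SIAM Journal on Applied Mathematics* 15, 1328–1343.

Végh, L.A. (2016), "A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives", *SIAM Journal on Computing* 45, 1729–1761.
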